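# Completeness of eigenmodes and modal reduction for a linear unsteady fluid-structure interaction problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The symmetric monolithic formulation of the Stokes–wave interaction problem is self-adjoint, but only in an indefinite inner product. We ask whether its eigenmodes (generalized eigenvectors) nevertheless span the energy space, for a partly clamped solid in two or three dimensions. If the interface is $C^1$ and disjoint from the outer boundary, their closed span has finite codimension, and it is the whole space for all but countably many viscosities. If smooth pieces of the interface meet each other or the outer boundary in a nondegenerate corner or edge, the codimension is infinite for all material parameters. In this case, a modal Galerkin reduction of an optimal control problem can converge to a wrong control, and in three dimensions no finite set of actuators gives approximate controllability.

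**Keywords** unsteady fluid-structure interaction, eigenmodes, continuous spectrum, optimal control, model reduction

**Mathematics Subject Classification** 35P10, 47B50, 49J20, 74F10, 93B05

## 1 Introduction

Expansion in eigenmodes is a standard way to reduce a linear vibration problem, or an optimal control problem governed by it, to ordinary differential equations. Failer, Meidner, and Vexler [11] found a self-adjoint monolithic formulation of a linear fluid-structure interaction (FSI) problem and used it to derive optimality systems. It is natural to ask whether this symmetry also justifies a modal reduction. The spectral theorem does not answer this. The symmetry refers to the difference of elastic and kinetic energy, which is indefinite, and the resolvent is not compact.

Well-posedness of the model is proved in [9]. For the one-dimensional heat–wave system, where the resolvent is compact, Zhang and Zuazua [19] obtain a Riesz basis of generalized eigenvectors. In higher dimensions, the generator, its lack of compactness, and its spectrum on the imaginary axis are studied in [1, 2, 8]. In [3], resolvent estimates on rays are used to prove backward uniqueness. We know of no earlier result on completeness or incompleteness of the eigenmodes of the Stokes–wave system in two or three dimensions.

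In this paper, we show that the answer depends on the shape of the interface. We consider

$$
\begin{cases}
\rho_{\rm f}\partial_t v-\nu\Delta v+\nabla p=f,\quad \operatorname{div}v=0&\text{in }\Omega_{\rm f}\times I,\\
\rho_{\rm s}\partial_{tt}u-\mu\Delta u=f&\text{in }\Omega_{\rm s}\times I,\\
\nu\partial_{n_{\rm f}}v-pn_{\rm f}+\mu\partial_{n_{\rm s}}u=0,\quad v=\partial_tu&\text{on }\Gamma_{\rm i}\times I,\\
v=0\ \text{ on }\Gamma_{\rm f}\times I,\qquad u=0\ \text{ on }\Gamma_{\rm s}\times I,
\end{cases}\tag{1.1}
$$

with $I=(0,T)$ and positive constants $\rho_{\rm f},\rho_{\rm s},\nu,\mu$. Here $\Omega,\Omega_{\rm f},\Omega_{\rm s}\subset\mathbb R^d$, $d=2,3$, are bounded connected Lipschitz domains with $\Omega_{\rm f}\cap\Omega_{\rm s}=\emptyset$ and $\bar\Omega=\bar\Omega_{\rm f}\cup\bar\Omega_{\rm s}$. We set $\Gamma=\partial\Omega$, $\Gamma_{\rm f}=\Gamma\cap\bar\Omega_{\rm f}$, $\Gamma_{\rm s}=\Gamma\cap\bar\Omega_{\rm s}$, and $\Gamma_{\rm i}=\bar\Omega_{\rm f}\cap\bar\Omega_{\rm s}$. As in [11], $\Gamma_{\rm s}$ has positive measure.

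We distinguish two geometries. A *face* is a hypersurface that is $C^\infty$ up to its edge. For $d=2$, faces are arcs and edges are points.

**Configuration G1** The interface $\Gamma_{\rm i}$ is a $C^1$ hypersurface disjoint from $\Gamma$.

**Configuration G2** Near at least one point of $\Gamma_{\rm i}$, one of the following holds.

- *Corner:* Inside $\Omega$, the interface consists of two faces with a common edge. The fluid angle is $\omega\in(0,2\pi)\setminus\{\pi\}$, and the solid angle is $\beta=2\pi-\omega$.
- *Junction:* $\Gamma_{\rm f},\Gamma_{\rm i},\Gamma_{\rm s}$ are three faces with a common edge. They enclose a fluid angle $\omega>0$ and a solid angle $\beta>0$ with $\omega+\beta<2\pi$.

Every piecewise smooth planar geometry belongs to exactly one of the two configurations. Let $\mathcal E$ be the closed span of the eigenmodes in the energy space $X$. Our results are as follows.

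1. In G1, $\mathcal E$ has finite codimension. Moreover, $\mathcal E=X$ for all but countably many $\nu$, and for all $\nu$ above an explicit threshold (Theorem 2.2).
2. In G2, $\mathcal E$ has infinite codimension for all material parameters. The dynamics has a component with a continuum of decay rates, of infinite multiplicity if $d=3$ (Theorem 2.3).
3. Modal Galerkin approximations of the optimal control converge to it if $\mathcal E=X$. In G2, they generically converge to a wrong limit for the unconstrained problem with one actuator, zero initial state, and observation in both subdomains (Theorems 3.1 and 3.2).
4. In G2 with $d=3$, finitely many actuators never give approximate controllability (Theorem 3.3).

We do not know whether exceptional viscosities actually occur in G1.

Several ingredients come from other settings. The use of indefinite inner products for damped vibrations goes back to Kreĭn and Langer [16], see also [4, 14, 15]. Waves $r^{i\xi}$ that travel into a corner are known from scalar sign-changing transmission problems [5, 6]. Perfekt [17] proved that they produce absolutely continuous spectrum of the planar Neumann–Poincaré operator, and a related corner analysis for the divergence constraint is given in [7]. Those three corner problems are static and self-adjoint. Here the corner waves must be incompressible and must be related to a dissipative generator with inertia. We achieve this by Cook's method [18] in a quotient space.

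Section 2 treats the eigenmodes. After recalling two known results in Subsection 2.1, we reduce the question to a self-adjoint operator for any Lipschitz geometry in Subsection 2.2. Subsections 2.3 and 2.4 deal with G1 and G2. Section 3 contains the consequences for control.

## 2 Eigenmodes of a linear FSI problem

In this section all spaces are complex. We write $(\cdot,\cdot)$, $(\cdot,\cdot)_{\rm f}$, $(\cdot,\cdot)_{\rm s}$ for the $L^2$ products on $\Omega,\Omega_{\rm f},\Omega_{\rm s}$. Let $V=H^1_0(\Omega)^d$. Let $V_{\rm f}$ and $V_{\rm s}$ be the $H^1$ fields on the subdomains that vanish on $\Gamma_{\rm f}$ and $\Gamma_{\rm s}$, respectively. Further, set

$$
V_{\rm div}=\{v\in V\mid \operatorname{div}v=0\text{ in }\Omega_{\rm f}\},\qquad W=\{u\in V_{\rm s}\mid(\operatorname{div}u,1)_{\rm s}=0\},
$$

and let $H_{\rm div}$ be the closure of $V_{\rm div}$ in $L^2(\Omega)^d$.

Extension by zero to $\mathbb R^d\setminus\bar\Omega_{\rm s}$, followed by Stein's extension, gives an extension operator $\mathcal T\colon V_{\rm f}\to V$ that is bounded in both $H^1$ and $L^2$. The same construction applies to $V_{\rm s}$. Together with Bogovskiĭ's operator on $\Omega_{\rm f}$, it shows that restriction maps $V_{\rm div}$ onto $W$. Bogovskiĭ's operator on $\Omega$ gives a bounded map $R\colon L^2(\Omega_{\rm f})\to V$ with $\operatorname{div}Rk=k$ in $\Omega_{\rm f}$.

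We use the forms

$$
m(v,\varphi)=\rho_{\rm f}(v,\varphi)_{\rm f}+\rho_{\rm s}(v,\varphi)_{\rm s},\quad a_{\rm f}(v,\varphi)=\nu(\nabla v,\nabla\varphi)_{\rm f},\quad a_{\rm s}(u,\psi)=\mu(\nabla u,\nabla\psi)_{\rm s}.
$$

With a common velocity $v$ and divergence-free test functions, the symmetric formulation of [11] reads

$$
m(\partial_tv,\varphi)+a_{\rm f}(v,\varphi)+a_{\rm s}(u,\varphi)=(f,\varphi),\qquad a_{\rm s}(v-\partial_tu,\psi)=0
$$

for all $\varphi\in V_{\rm div}$ and $\psi\in W$. The energy space is $X=H_{\rm div}\times W$. Taking $W$ instead of $V_{\rm s}$ only removes the one-dimensional space of hydrostatic equilibria. For $x=(v,u)$ and $x'=(v',u')$, let

$$
(x,x')_X=a_{\rm s}(u,u')+m(v,v'),\qquad [x,x']=a_{\rm s}(u,u')-m(v,v').
$$

The generator is $A(v,u)=(w,v|_{\Omega_{\rm s}})$. Its domain consists of all $(v,u)\in V_{\rm div}\times W$ for which some $w\in H_{\rm div}$ satisfies $m(w,\varphi)+a_{\rm f}(v,\varphi)+a_{\rm s}(u,\varphi)=0$ for all $\varphi\in V_{\rm div}$. The symmetry found in [11] is the fact that

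$$
[Ax,x']=a_{\rm f}(v,v')+a_{\rm s}(u,v')+a_{\rm s}(v,u')\tag{2.1}
$$

is Hermitian on this domain. An *eigenmode* is a generalized eigenvector of $A$, and $\mathcal E$ is the closed span of all eigenmodes.

### 2.1 Known results from the literature

We denote the Schatten classes by $\mathfrak S_p$.

**Proposition 2.1 (special case of Corollary XI.9.31 in [10])** *Let $A_1$ be a densely defined operator in a Hilbert space with $A_1^{-1}\in\mathfrak S_p$. Assume that finitely many rays from the origin divide $\mathbb C$ into sectors of opening less than $\pi/p$, and that $\|(\lambda-A_1)^{-1}\|=O(|\lambda|^{-1})$ as $\lambda\to\infty$ on each ray. Then the generalized eigenvectors of $A_1$ span a dense subspace.*

**Proposition 2.2 (Pontryagin's theorem, see [4])** *Let $[x,y]=(Jx,y)$ on a Hilbert space, where $J$ is bounded, self-adjoint, and boundedly invertible, with negative spectral subspace of finite dimension $\kappa$. Then every bounded $[\cdot,\cdot]$-symmetric operator has an invariant subspace of dimension $\kappa$ on which $[x,x]\le0$. The form is not nonpositive on any subspace of larger dimension.*

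### 2.2 Reduction to a self-adjoint operator

Let $V_0=\{v\in V_{\rm div}\mid v|_{\Omega_{\rm s}}=0\}$. For $g\in W$, let $Eg\in V_{\rm div}$ be the extension of $g$ with $a_{\rm f}(Eg,\varphi)=0$ for all $\varphi\in V_0$. We define a bounded self-adjoint operator $D\ge0$ on $W$ by

$$
a_{\rm s}(Dg,\psi)=a_{\rm f}(Eg,E\psi)\qquad\forall\psi\in W,
$$

and set $B_0(v,u)=(0,Du)$.

**Lemma 2.1** *The operator $A$ is bijective and generates a contraction semigroup. The operator $B=-A^{-1}$ is $[\cdot,\cdot]$-symmetric, and $B-B_0\in\mathfrak S_4$. Zero is an isolated point of the spectrum of $B_0$.*

*Proof* For $k\in H_{\rm div}$, define $Sk\in V_0$ by $a_{\rm f}(Sk,\varphi)=m(k,\varphi)$ for all $\varphi\in V_0$. The equation $A(v,u)=-(k,g)$ means that $v|_{\Omega_{\rm s}}=-g$ and $a_{\rm f}(v,\varphi)+a_{\rm s}(u,\varphi)=m(k,\varphi)$ on $V_{\rm div}=V_0\oplus EW$. Testing with the two summands gives

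$$
B(k,g)=(Sk-Eg,\ E^*k+Dg),\tag{2.2}
$$

where $E^*$ is the adjoint of $E\colon W\to H_{\rm div}$. Since $\operatorname{Re}(Ax,x)_X=-a_{\rm f}(v,v)$, the Lumer–Phillips theorem applies. Symmetry follows from (2.1). Both $S$ and $E$ factor through the embedding $V\hookrightarrow L^2(\Omega)^d$, whose singular values are $O(n^{-1/d})$. Hence they lie in $\mathfrak S_4$.

Let $v=Eg$. By Poincaré's inequality, there is a constant $c\in V_{\rm f}$, possibly zero, with $\|v-c\|^2_{H^1(\Omega_{\rm f})}\le Ca_{\rm f}(v,v)$. The field $v-\mathcal T(v|_{\Omega_{\rm f}}-c)$ is constant in $\Omega_{\rm f}$, so its restriction to $\Omega_{\rm s}$ lies in $\ker D$. Thus $\operatorname{dist}(g,\ker D)^2\le Ca_{\rm s}(Dg,g)$, which proves the last claim. □

The operators $A$ and $B$ have the same generalized eigenvectors. Let $\mathcal S\subset[0,\infty)$ be the essential spectrum of $B_0$. By the analytic Fredholm theorem, the spectrum of $B$ outside $\mathcal S$ consists of isolated eigenvalues of finite algebraic multiplicity. In particular, the resolvent set of $B$ is connected.

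The next estimate is of the type used in [3], but its proof needs no smoothness of the domains.

**Lemma 2.2** *For each $\vartheta\in(-\pi,\pi)\setminus\{\pm\pi/2\}$ and all large $r$, it holds that $\|(re^{i\vartheta}-A)^{-1}\|\le C_\vartheta/r$.*

*Proof* Let $\lambda=re^{i\vartheta}$ and $(\lambda-A)(v,u)=y=(k,g)$. Then $u=(v|_{\Omega_{\rm s}}+g)/\lambda$ and

$$
b_{\rm f}(v,\varphi)+b_{\rm s}(v,\varphi)=m(k,\varphi)-\lambda^{-1}a_{\rm s}(g,\varphi)\qquad\forall\varphi\in V_{\rm div},\tag{2.3}
$$

with $b_{\rm f}=\lambda\rho_{\rm f}(\cdot,\cdot)_{\rm f}+a_{\rm f}$ and $b_{\rm s}=\lambda\rho_{\rm s}(\cdot,\cdot)_{\rm s}+\lambda^{-1}a_{\rm s}$. Let $|\cdot|_{\rm f}$ and $|\cdot|_{\rm s}$ be the norms that these forms define when $\lambda$ is replaced by $r$. Then

$$
|b_{\rm f}(v,v)|\ge\cos(\vartheta/2)\,|v|_{\rm f}^2,\qquad |b_{\rm s}(v,v)|\ge|\cos\vartheta|\,|v|_{\rm s}^2,
$$

and the right-hand side of (2.3) is bounded by $r^{-1/2}\|y\|_X(|\varphi|_{\rm f}+|\varphi|_{\rm s})$.

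Set $w=\mathcal T(v|_{\Omega_{\rm f}})$ and $\tilde v=\max\{0,1-r\operatorname{dist}(\cdot,\Omega_{\rm f})\}\,w\in V_{\rm div}$. On the layer $0<\operatorname{dist}(\cdot,\Omega_{\rm f})<1/r$, integration along lines transversal to the Lipschitz boundary gives $\int|w|^2\le Cr^{-1}\|w\|_{L^2}\|w\|_{H^1}$. Therefore

$$
|\tilde v|_{\rm s}^2\le C\|w\|_{L^2}\|w\|_{H^1}+Cr^{-1}\|w\|_{H^1}^2\le Cr^{-1/2}|v|_{\rm f}^2 .
$$

We test (2.3) with $\tilde v$ and with $v-\tilde v$, which vanishes in $\Omega_{\rm f}$. Adding the two resulting estimates yields

$$
|v|_{\rm f}^2+|v|_{\rm s}^2\le Cr^{-1/4}|v|_{\rm f}|v|_{\rm s}+Cr^{-1/2}\|y\|_X(|v|_{\rm f}+|v|_{\rm s}).
$$

For large $r$, this gives $|v|_{\rm f}+|v|_{\rm s}\le Cr^{-1/2}\|y\|_X$ and thus $\|(v,u)\|_X\le Cr^{-1}\|y\|_X$. Since $-1/\lambda\notin\mathcal S$, injectivity of $\lambda-A$ implies surjectivity. □

We choose $\delta>0$ below the nonzero spectrum of $B_0$ such that the circle $|\tau|=\delta$ lies in the resolvent set of $B$. Let $P$ and $P_0$ be the Riesz projections of $B$ and $B_0$ for $|\tau|>\delta$. The projection $P$ is $[\cdot,\cdot]$-symmetric. The resolvent identity and $B_0(\mathrm{Id}-P_0)=0$ give

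$$
P-P_0\in\mathfrak S_4,\qquad B(\mathrm{Id}-P)\in\mathfrak S_4.\tag{2.4}
$$

**Theorem 2.1** *For every geometry admitted in (1.1), the following holds.*

*a) $\ker P\subset\mathcal E$.*

*b) There are a Hilbert space $\mathcal H$, a bounded self-adjoint operator $\hat B$ on $\mathcal H$ with $\operatorname{spec}\hat B\subset\operatorname{spec}B$, a polynomial $\mathfrak p\ne0$, and a bounded operator $\Theta\colon X\to\mathcal H$ such that*

$$
\Theta B=\hat B\Theta,\qquad\|\Theta x\|^2=[\mathfrak p(B)Px,\mathfrak p(B)Px],\qquad\operatorname{ran}\Theta\supset\operatorname{ran}\mathfrak p(\hat B).\tag{2.5}
$$

*c) $\mathcal E$ has finite codimension if and only if $\hat B$ has an orthonormal basis of eigenvectors. In that case $\mathcal E=X$, unless $B$ has an eigenvector $x$ with $[x,x]=0$ and eigenvalue in $\mathcal S$.*

*Proof* a) By (2.4) and Lemma 2.2, Proposition 2.1 applies to the part of $A$ in $\ker P$.

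b) Since $P$ is symmetric, the form $[\cdot,\cdot]$ is nondegenerate on $\operatorname{ran}P$. For $x=(v,u)\in\operatorname{ran}P$, we have $x=P_0x+(P-P_0)x$, and $P_0x$ has zero velocity. Hence $x\mapsto v$ is compact on $\operatorname{ran}P$. As $[x,x]=\|x\|_X^2-2m(v,v)$, the form is represented on every closed subspace of $\operatorname{ran}P$ by the identity minus a compact operator.

Proposition 2.2 thus gives a nonpositive invariant subspace $L\subset\operatorname{ran}P$ of maximal dimension $\kappa<\infty$. Let

$$
M=\{x\in\operatorname{ran}P\mid[x,L]=0\},\qquad M_0=\{x\in M\mid[x,M]=0\}.
$$

Both spaces are invariant, and $M$ has codimension $\kappa$ in $\operatorname{ran}P$. The form is nonnegative on $M$, because a negative vector could be added to $L$. By the compactness just noted, $M_0$ has finite dimension, and $[\cdot,\cdot]$ defines a Hilbert norm on $\mathcal H=M/M_0$ that is equivalent to the quotient norm.

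Let $\hat B$ be the operator induced by $B$ on $\mathcal H$. It is self-adjoint. The resolvent set of $B$ is connected, so the resolvents leave $M$ and $M_0$ invariant. This gives the spectral inclusion. Let $\mathfrak p$ be the characteristic polynomial of $B$ on $(\operatorname{ran}P)/M$. Then $\mathfrak p(B)P$ maps $X$ into $M$, and $\Theta x=\mathfrak p(B)Px+M_0$ satisfies (2.5).

c) Suppose that the continuous subspace $\mathcal H_{\rm c}$ of $\hat B$ is nonzero, and hence infinite-dimensional. The composition of $\Theta$ with the projection onto $\mathcal H_{\rm c}$ vanishes on $\mathcal E$ and has dense range. So $\mathcal E$ has infinite codimension.

Now let $\mathcal H_{\rm c}=0$. If $x+M_0$ is an eigenvector of $\hat B$, then $\mathbb Cx+M_0$ is finite-dimensional and invariant, and therefore spanned by eigenmodes. Thus $M\subset\mathcal E$, and a) gives $\operatorname{codim}\mathcal E\le\kappa$.

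If $\mathcal E\ne X$, the finite-dimensional invariant space $\{x\mid[x,\mathcal E]=0\}$ contains an eigenvector $x$ of $B$, with eigenvalue $\tau$. Since $x\in\mathcal E$, we have $[x,x]=0$. If $\tau\notin\mathcal S$, the Riesz projections $P_\tau$ and $P_{\bar\tau}$ have finite rank. Then $[x,y]=[P_\tau x,y]=[x,P_{\bar\tau}y]=0$ for all $y\in X$, which is impossible. □

### 2.3 Interface without corners (Configuration G1)

For $\sigma>0$, let $c_\sigma(v,\varphi)=(\nabla v,\nabla\varphi)_{\rm f}-\sigma(\nabla v,\nabla\varphi)_{\rm s}$.

**Lemma 2.3** *In configuration* G1*, it holds that $\mathcal S\subset\{0,\nu/\mu,3\nu/\mu\}$.*

*Proof* Fix $\sigma>0$ with $\sigma\neq1,3$. We first take $\Omega_{\rm f}=\{x_d>0\}$ and $\Omega_{\rm s}=\{x_d<0\}$. For fields with square integrable gradient and $p\in L^2(\Omega_{\rm f})$, we claim that

$$
\|\nabla v\|+\|p\|_{\rm f}\le C\sup_{\|\nabla\varphi\|=1}|c_\sigma(v,\varphi)-(p,\operatorname{div}\varphi)_{\rm f}|+C\|\operatorname{div}v\|_{\rm f}.\tag{2.6}
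$$

The divergence maps onto $L^2(\Omega_{\rm f})$. It therefore suffices to show that $c_\sigma$ is boundedly invertible on the kernel of the divergence, taken modulo constants.

After a tangential Fourier transform, rotation and scaling reduce each nonzero frequency to the first unit vector. The fiber consists of all $v\in H^1(\mathbb R)^d$ with $iv_1+v_d'=0$ for $y=x_d>0$. The two energies are the integrals of $|v'|^2+|v|^2$ over the half-lines. The fiber splits, orthogonally for both energies, into fields supported in $y\ge0$, fields supported in $y\le0$, and the energy-minimizing extensions of values $g=v(0)$.

For $y<0$, the minimizer is $ge^y$, with energy $|g|^2$. For $y>0$, it is the Stokes solution

$$
v=\big(g+\gamma y(e_d-ie_1)\big)e^{-y},\qquad p=2\gamma e^{-y},\qquad\gamma=g_d-ig_1 .
$$

Its energy is $|g|^2+\int_0^\infty|v'+v|^2\,\mathrm dy=|g|^2+|g_d-ig_1|^2$. This form has the eigenvalues $1$ and $3$. Hence $c_\sigma$ is invertible on each fiber, uniformly in the frequency, and (2.6) follows.

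We return to G1 and assume $\sigma\nu/\mu\in\mathcal S$. Then there are unit vectors $g_n\rightharpoonup0$ in $W$ with $(D-\sigma\nu/\mu)g_n\to0$. For $v_n=Eg_n$, this means $c_\sigma(v_n,\cdot)\to0$ in $V_{\rm div}^*$. Define $p_n\in L^2(\Omega_{\rm f})$ by $(p_n,k)_{\rm f}=c_\sigma(v_n,Rk)$. Then $v_n\rightharpoonup0$, $p_n\rightharpoonup0$, and

$$
c_\sigma(v_n,\cdot)-(p_n,\operatorname{div}\cdot)_{\rm f}\to0\quad\text{in }V^*.
$$

By Rellich's theorem, the same holds for $(\chi v_n,\chi p_n)$ with any smooth cutoff $\chi$, and $\operatorname{div}(\chi v_n)\to0$ in $L^2(\Omega_{\rm f})$.

Near any of its points, $\Gamma_{\rm i}$ is a graph with Lipschitz constant at most $\varepsilon$. Flattening this graph changes the forms by $O(\varepsilon)$, which (2.6) absorbs for small $\varepsilon$. The test functions in (2.6) can be used after subtracting a local mean and cutting off. Hence $\nabla v_n\to0$ in $L^2$ on a neighborhood of $\Gamma_{\rm i}$.

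If $\chi$ vanishes on $\bar\Omega_{\rm f}$, testing with $\chi^2v_n$ gives $\chi\nabla v_n\to0$. Altogether $g_n\to0$ in $W$, a contradiction. □

**Theorem 2.2** *In configuration* G1*, $\mathcal E$ has finite codimension. For fixed $\rho_{\rm f},\rho_{\rm s},\mu$ and all but countably many $\nu$, no eigenvalue of $B$ lies in $\mathcal S$, and $\mathcal E=X$. Moreover, $\mathcal E=X$ whenever*

$$
\nu^2>3\mu\max\{\rho_{\rm f},\rho_{\rm s}\}/\lambda_1,
$$

*where $\lambda_1$ is the first Dirichlet eigenvalue of $-\Delta$ on $\Omega$.*

*Proof* By Lemma 2.3, the spectra of $B$ and $\hat B$ are countable. Hence $\hat B$ has an orthonormal basis of eigenvectors, and Theorem 2.1 c) applies.

Let $x=(v,u)$ be an eigenvector of $B$ with eigenvalue $\tau\in\mathcal S$. Since $B$ is injective, $\tau=\sigma\nu/\mu$ with $\sigma\in\{1,3\}$. Then $u=-\tau v|_{\Omega_{\rm s}}$, $v\neq0$, and

$$
c_\sigma(v,\varphi)=\frac{\mu}{\sigma\nu^2}\,m(v,\varphi)\qquad\forall\varphi\in V_{\rm div}.\tag{2.7}
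$$

The Hermitian forms $c_\sigma$ and $m$ do not depend on $\nu$. For fixed $\sigma$, solutions belonging to different $\nu$ are therefore $m$-orthogonal. By separability, only countably many $\nu$ admit one.

If also $[x,x]=0$, then $\|\nabla v\|_{\rm s}^2=\mu(\sigma\nu)^{-2}m(v,v)$, and (2.7) gives $\|\nabla v\|_{\rm f}^2=2\mu\sigma^{-1}\nu^{-2}m(v,v)$. Thus $\lambda_1\|v\|^2\le\|\nabla v\|^2\le3\mu\nu^{-2}m(v,v)$. The stated condition on $\nu$ excludes this. □

### 2.4 Interface with a corner or junction (Configuration G2)

We write the arguments for $d=3$, where $z$ is arc length along the edge and the angles $\omega,\beta$ depend smoothly on $z$. For $d=2$, the variable $z$ and all third components are omitted.

Let $y=(r\cos\theta,r\sin\theta)$ be the variable normal to the edge, with polar unit vectors $e_r,e_\theta$. In the model wedge, the fluid occupies the angles $\Sigma_{\rm f}=(-\omega/2,\omega/2)$ and the solid occupies $\Sigma_{\rm s}=(\omega/2,\omega/2+\beta)$. Let $Y$ consist of all $\phi\in H^1(-\omega/2,\omega/2+\beta)^2$ that are periodic (corner) or vanish at both ends (junction). For fields $r^{i\xi}\phi(\theta)$ with $\xi>0$, the Dirichlet forms and the divergence become

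$$
\mathfrak a_{j}(\phi,\psi)=\int_{\Sigma_{j}}\big(\phi'\cdot\bar\psi'+\xi^2\phi\cdot\bar\psi\big)\,\mathrm d\theta\quad(j={\rm f},{\rm s}),\qquad d_\xi\phi=\big(i\xi\,\phi\cdot e_r+\phi'\cdot e_\theta\big)\big|_{\Sigma_{\rm f}}.
$$

**Lemma 2.4** *There are an open box $\mathcal B$ of parameters $(\xi,z)$ and functions $\sigma(\xi,z)>0$, $\phi(\xi,z,\cdot)\in Y$, and $\varpi(\xi,z,\cdot)\in L^2(\Sigma_{\rm f})$ such that, on $\bar{\mathcal B}$, we have $\partial_\xi\sigma\ne0$, $d_\xi\phi=0$, $\mu\,\mathfrak a_{\rm s}(\phi,\phi)=1$, and*

$$
\mathfrak a_{\rm f}(\phi,\psi)-(\varpi,d_\xi\psi)_{L^2(\Sigma_{\rm f})}=\sigma\,\mathfrak a_{\rm s}(\phi,\psi)\qquad\forall\psi\in Y.\tag{2.8}
$$

*These functions are smooth in all variables, with $\theta$ ranging over each closed angular interval separately.*

*Proof* Let $g$ collect the values of $\phi$ at the interface angles, so $g\in\mathbb C^4$ for a corner and $g\in\mathbb C^2$ for a junction. Let $\Lambda_{\rm f}(g)$ and $\Lambda_{\rm s}(g)$ be the minima of $\mathfrak a_{\rm f}(\phi,\phi)$ and $\mathfrak a_{\rm s}(\phi,\phi)$ for given $g$, subject to $d_\xi\phi=0$. We compute these positive definite forms in the unitary coordinates $w_\pm=(\phi_1\pm i\phi_2)/\sqrt2$.

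The constraint reads

$$
e^{-i\theta}(w_+'-\xi w_+)=e^{i\theta}(w_-'+\xi w_-)=:\zeta .
$$

With $[\![F]\!]=F(\omega/2)-F(-\omega/2)$, expanding the squares gives

$$
\mathfrak a_{\rm f}(\phi,\phi)=2\|\zeta\|^2_{L^2(\Sigma_{\rm f})}+\xi[\![\,|w_+|^2-|w_-|^2]\!].
$$

The boundary values restrict $\zeta$ only through the two moments

$$
\int_{\Sigma_{\rm f}}e^{\pm(i-\xi)\theta}\zeta\,\mathrm d\theta=[\![e^{\mp\xi\theta}w_\pm]\!]=:c_\pm .
$$

Put $S_\xi=\sinh\xi\omega$ and $T_\xi=\xi\sin\omega$, so that $S_\xi>|T_\xi|$. The Gram matrix of the two exponentials has diagonal entries $S_\xi/\xi$ and off-diagonal entries $T_\xi/\xi$. Minimizing $\|\zeta\|$ therefore yields

$$
\Lambda_{\rm f}=\xi\left([\![\,|w_+|^2-|w_-|^2]\!]+\frac{|c_++c_-|^2}{S_\xi+T_\xi}+\frac{|c_+-c_-|^2}{S_\xi-T_\xi}\right).
$$

We show that $\operatorname{tr}(\Lambda_{\rm s}^{-1}\Lambda_{\rm f})$ is not constant in $\xi$. For a corner, $\Lambda_{\rm s}^{-1}$ acts on the two values of each $w_\pm$ as

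$$
\frac1{\xi\sinh\xi\beta}\begin{pmatrix}\cosh\xi\beta&1\\1&\cosh\xi\beta\end{pmatrix}.
$$

Hence

$$
\operatorname{tr}(\Lambda_{\rm s}^{-1}\Lambda_{\rm f})=\frac{8S_\xi(\cosh\xi\omega\cosh\xi\beta-1)}{(S_\xi^2-T_\xi^2)\sinh\xi\beta}
=8+8\,\frac{S_\xi\big(\cosh\xi(\omega-\beta)-1\big)+T_\xi^2\sinh\xi\beta}{(S_\xi^2-T_\xi^2)\sinh\xi\beta}.
$$

This exceeds $8$ because $\omega\ne\pi$, and it tends to $8$ as $\xi\to\infty$.

For a junction, $w_\pm(-\omega/2)=0$ and $\Lambda_{\rm s}=\xi\coth(\xi\beta)\,\mathrm{Id}$. Hence

$$
\operatorname{tr}(\Lambda_{\rm s}^{-1}\Lambda_{\rm f})=\frac{4S_\xi\cosh\xi\omega\,\tanh\xi\beta}{S_\xi^2-T_\xi^2}\to4\qquad(\xi\to\infty).
$$

If this were constant, then $\xi^2\sin^2\omega\,\cosh\xi\beta=\sinh\xi\omega\,\sinh\xi(\omega-\beta)$ for all $\xi$. Linear independence of the functions $\xi^ke^{c\xi}$ would force $\omega=\beta=\pi$, contrary to $\omega+\beta<2\pi$.

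In the open set where the $\xi$-derivative of the trace is nonzero, choose a point at which the number of distinct eigenvalues of $\Lambda_{\rm s}^{-1}\Lambda_{\rm f}$ is maximal. Nearby, the eigenvalues and eigenprojections are smooth, and some eigenvalue $\sigma$ has $\partial_\xi\sigma\ne0$. Let $\phi$ be the minimizer belonging to a smooth, normalized eigenvector. The construction above shows that $\phi$ is smooth.

The functional $\mathfrak a_{\rm f}(\phi,\cdot)-\sigma\mathfrak a_{\rm s}(\phi,\cdot)$ vanishes on $\ker d_\xi$. The map $d_\xi\colon Y\to L^2(\Sigma_{\rm f})$ is onto, as one sees by taking $w_-=0$ and solving for $w_+$. So a multiplier $\varpi$ with (2.8) exists. Testing with compactly supported multiples of $e_r$ gives $(1-i\xi)\varpi=(\xi^2\phi-\phi'')\cdot e_r$, which is smooth. □

Let $\tau=\nu\sigma/\mu$. For $\eta\in C_0^\infty(\mathcal B)$, set $\eta_t=e^{it\tau}\eta$. We assume $\partial_\xi\tau>0$; otherwise $t$ is replaced by $-t$ in what follows. The next lemma constructs wave packets that run into the edge as the auxiliary parameter $t$ grows.

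**Lemma 2.5** *There is a continuous linear map $\mathcal J\colon C_0^\infty(\mathcal B)\to\{0\}\times W$ such that, for each $\eta$ and $t\to\infty$,*

$$
\mathcal J\eta_t\rightharpoonup0,\qquad\|\mathcal J\eta_t\|_X\to\|\eta\|_{L^2(\mathcal B)},\qquad\|B\mathcal J\eta_t-\mathcal J(\tau\eta_t)\|_X=O(t^{-2}).
$$

*Proof* *Step 1: the model wedge.* Define

$$
U_\eta=\frac1{\sqrt{2\pi}}\int\eta\,r^{i\xi}\phi\,\mathrm d\xi,\qquad\Pi_\eta=\frac1{\sqrt{2\pi}}\int\eta\,r^{i\xi-1}\varpi\,\mathrm d\xi,
$$

with $\Pi_\eta=0$ in the solid. Then $\operatorname{div}_yU_\eta=0$ in the fluid. Plancherel's theorem in $s=\log r$ gives $\mu\|\nabla_yU_\eta\|_{\rm s}^2=\|\eta\|^2_{L^2(\mathcal B)}$. By (2.8), it also gives on each cross-section

$$
(\nabla_yU_\eta,\nabla_y\psi)_{\rm f}-(\Pi_\eta,\operatorname{div}_y\psi)_{\rm f}=(\nabla_yU_{\sigma\eta},\nabla_y\psi)_{\rm s}.\tag{2.9}
$$

Here $\psi$ is any $H^1$ field with bounded support that, for a junction, vanishes on the outer rays. No condition at $r=0$ is needed, since a point has zero capacity.

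Let

$$
\mathcal N_\eta=|\nabla_yU_\eta|+r^{-1}\big(|U_\eta|+|\partial_zU_\eta|\big)+|\Pi_\eta|+|\partial_\theta\Pi_\eta|+|\partial_z\Pi_\eta|.
$$

For $t\ge1$, the function $r\mathcal N_{\eta_t}$ is bounded by $Ct$ times a finite sum of moduli of integrals $\int e^{i(\xi s+t\tau)}b\,\mathrm d\xi$, where each $b$ is smooth and compactly supported in $\xi$. Put $2c=\min\partial_\xi\tau$. For $s\ge-ct$, the derivative of the phase is at least a fixed multiple of $|s|+t$. Repeated integration by parts gives $r\mathcal N_{\eta_t}\le C_k(|s|+t)^{-k}$ there, for every $k$. For $s<-ct$, we use $r\mathcal N_{\eta_t}\le Ct$ and $r\le e^{-ct}$. Since $\mathrm dy=r^2\,\mathrm ds\,\mathrm d\theta$, we obtain

$$
\big\|\min\{r,1\}^{1/2}\mathcal N_{\eta_t}\big\|_{L^2}=O(t^{-2}).\tag{2.10}
$$

*Step 2: transfer to $\Omega$.* Let $\gamma(z)$ parametrize the edge. We use coordinates $\gamma(z)+Q(z)(y,0)$, where $Q$ is smooth and orthogonal, $Qe_3=\gamma'$, and the tangent wedges correspond to $\Sigma_{\rm f}$ and $\Sigma_{\rm s}$. Each face is a graph $\theta=\theta_j(r,z)$, smooth up to $r=0$. We compose these coordinates with the piecewise affine change of $\theta$ that takes $\theta_j(0,z)$ to $\theta_j(r,z)$. For small $r$, this gives a bi-Lipschitz map $\Phi$ from the model wedge to the actual one with $\nabla\Phi=Q(z)+O(r)$.

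Let $\chi(r)$ be a cutoff with small support and $\chi=1$ near $0$. Define $\tilde v_\eta\in V$ by $\tilde v_\eta\circ\Phi=\chi\,Q\,(U_\eta,0)$, extended by zero. Then

$$
(\nabla\tilde v_\eta)\circ\Phi=Q\begin{pmatrix}\chi\nabla_yU_\eta&0\\0&0\end{pmatrix}Q^T+O(r\mathcal N_\eta).\tag{2.11}
$$

Set

$$
v_\eta=\tilde v_\eta-R(\operatorname{div}\tilde v_\eta|_{\Omega_{\rm f}})\in V_{\rm div},\qquad g_\eta=v_\eta|_{\Omega_{\rm s}},\qquad\mathcal J\eta=(0,g_\eta).
$$

By (2.10) and (2.11), both $\|v_{\eta_t}-\tilde v_{\eta_t}\|_V$ and $\|v_{\eta_t}\|_{L^2}$ are $O(t^{-2})$, and $\|\mathcal J\eta_t\|_X\to\|\eta\|_{L^2(\mathcal B)}$. This proves the first two claims.

*Step 3: the residual.* We show that

$$
|a_{\rm f}(v_{\eta_t},\varphi)-a_{\rm s}(v_{\tau\eta_t},\varphi)|\le Ct^{-2}\|\varphi\|_V\qquad\forall\varphi\in V_{\rm div}.\tag{2.12}
$$

Write $Q^T(\varphi\circ\Phi)=(\psi,\psi_3)$. The gradient of this field is $Q^T(\nabla\varphi\circ\Phi)Q+O(r|\nabla\varphi|+|\varphi|)$. We insert $\chi\psi$ into (2.9) for $\eta_t$, multiply by $\nu$, and integrate over $z$. By (2.11), the gradient terms equal $a_{\rm f}(\tilde v_{\eta_t},\varphi)$ and $a_{\rm s}(\tilde v_{\tau\eta_t},\varphi)$, up to errors bounded by

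$$
C\int_{\operatorname{supp}\chi}(\mathcal N_{\eta_t}+\mathcal N_{\tau\eta_t})(r|\nabla\varphi|+|\varphi|).\tag{2.13}
$$

In the pressure term, $\operatorname{div}\varphi=0$ implies

$$
\operatorname{div}_y\psi=-\mathcal Z\psi_3+O(r|\nabla\varphi|+|\varphi|),\qquad\mathcal Z=\partial_z+(\omega'/\omega)\,\theta\,\partial_\theta .
$$

The vector field $\mathcal Z$ is tangent to the faces of the fluid wedge and has bounded divergence. Integration by parts moves it onto $\chi\Pi_{\eta_t}$ without boundary terms. So the whole pressure term is also bounded by (2.13).

Since $V\hookrightarrow L^6$ and $r^{-1/2}\in L^3_{\rm loc}$, we have $\|r^{-1/2}\varphi\|_{L^2}\le C\|\varphi\|_V$ on the support of $\chi$. Now (2.10) gives (2.12).

Taking $\varphi=v_{\eta_t}-Eg_{\eta_t}\in V_0$ in (2.12) shows $\|v_{\eta_t}-Eg_{\eta_t}\|_V=O(t^{-2})$. In particular, $\|Eg_{\eta_t}\|_{L^2}=O(t^{-2})$. Taking $\varphi\in EW$ then shows $\|Dg_{\eta_t}-g_{\tau\eta_t}\|_W=O(t^{-2})$. The last claim follows from (2.2). □

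**Theorem 2.3** *In configuration* G2*, let $\mathfrak h=\mathbb C$ if $d=2$ and $\mathfrak h=L^2(0,1)$ if $d=3$. For all material parameters, there are a compact interval $\Delta\subset(0,\infty)$ of positive length and a bounded surjection $\mathcal F\colon X\to L^2(\Delta;\mathfrak h)$ with*

$$
(\mathcal FBx)(\tau)=\tau\,(\mathcal Fx)(\tau),\qquad(\mathcal Fe^{tA}x)(\tau)=e^{-t/\tau}(\mathcal Fx)(\tau)\quad(t\ge0).\tag{2.14}
$$

*Moreover, $\mathcal E\subset\ker\mathcal F$. In particular, $\mathcal E$ has infinite codimension.*

*Proof* Take $\hat B,\Theta,\mathfrak p$ from Theorem 2.1. Since $\partial_\xi\tau\ne0$, we can shrink $\mathcal B$ so that $\mathfrak p(\tau)\neq0$ on $\bar{\mathcal B}$. By Lemma 2.5,

$$
\frac{\mathrm d}{\mathrm dt}e^{-it\hat B}\Theta\mathcal J\eta_t=-ie^{-it\hat B}\Theta\big(B\mathcal J\eta_t-\mathcal J(\tau\eta_t)\big)=O(t^{-2}).
$$

Hence $\mathcal W\eta=\lim_{t\to\infty}e^{-it\hat B}\Theta\mathcal J\eta_t$ exists, and $\hat B\mathcal W\eta=\mathcal W(\tau\eta)$.

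We compute the norm of this limit. We have $\mathcal J\eta_t=B\mathcal J(\eta_t/\tau)+o(1)$, and $(\mathrm{Id}-P)B$ is compact by (2.4). Weak convergence thus gives $(\mathrm{Id}-P)\mathcal J\eta_t\to0$. Applying Lemma 2.5 repeatedly, we get $\mathfrak p(B)P\mathcal J\eta_t=\mathcal J(\mathfrak p(\tau)\eta_t)+o(1)$. On $\{0\}\times W$, the indefinite product equals the energy product. Therefore (2.5) yields

$$
\|\mathcal W\eta\|=\|\mathfrak p(\tau)\eta\|_{L^2(\mathcal B)} .
$$

Consequently, $\eta\mapsto\mathcal W(\eta/\mathfrak p(\tau))$ extends to an isometry $\mathcal U\colon L^2(\mathcal B)\to\mathcal H$ with $\hat B\mathcal U=\mathcal U\tau$. Taking adjoints gives $\mathcal U^*\Theta B=\tau\,\mathcal U^*\Theta$. By (2.5), the range of $\mathcal U^*\Theta$ contains $\mathfrak p(\tau)\,\mathcal U^*\mathcal H=L^2(\mathcal B)$.

We change variables from $(\xi,z)$ to $(\tau,z)$, restrict to a box in the new variables, and rescale $z$. This turns $\mathcal U^*\Theta$ into a surjection $\mathcal F$ satisfying the first identity in (2.14). It follows that $\mathcal FA=-\tau^{-1}\mathcal F$ on the domain of $A$, which gives the second identity. Multiplication by $\tau$ has no eigenvectors, so $\mathcal F$ annihilates every eigenmode. □

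*Remark 2.1* For piecewise smooth planar geometries, Theorems 2.2 and 2.3 give an equivalence: $\mathcal E$ has finite codimension if and only if the interface has no corner and does not meet $\Gamma$.

## 3 Optimal control problem

We consider the time-dependent controls of configuration C2 in [11]. All data are now real. The force is $f=\sum_{i=1}^Nq^i(t)h^i$ with actuators $h^i\in V_{\rm div}$. Define $b^i=(k^i,0)\in X$ by $m(k^i,\varphi)=(h^i,\varphi)$ for all $\varphi\in H_{\rm div}$. The state $x=(v,u)$ is the mild solution of

$$
\partial_tx=Ax+\sum_{i=1}^Nq^ib^i,\qquad x(0)=x_0\in X.\tag{3.1}
$$

For $\alpha>0$, $\gamma_{\rm f},\gamma_{\rm s}\ge0$, and $-\infty\le q_a<q_b\le\infty$, the problem is

$$
\min_{q_a\le q\le q_b}\ j(q)=\frac{\gamma_{\rm f}}2\|v-v_{\rm d}\|^2_{L^2(I\times\Omega_{\rm f})}+\frac{\gamma_{\rm s}}2\|u-u_{\rm d}\|^2_{L^2(I\times\Omega_{\rm s})}+\frac\alpha2\|q\|^2_{L^2(I)}.\tag{3.2}
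$$

It is strongly convex and has a unique solution $\bar q$.

### 3.1 Modal reduction

Let $X_n$ be an increasing sequence of finite-dimensional $A$-invariant subspaces, closed under conjugation, whose union is dense in $\mathcal E$. A *modal reduction* replaces $x_0$ and $b^i$ by real elements $x_{0,n},b^i_n\in X_n$. Then (3.1) becomes a system of ordinary differential equations. We denote the reduced cost functional by $j_n$ and its minimizer by $\bar q_n$. The *modal Galerkin method* takes the orthogonal projections of $x_0$ and $b^i$ onto $X_n$.

**Theorem 3.1** *The modal Galerkin method satisfies*

$$
\|\bar q-\bar q_n\|_{L^2(I)}\le C\Big(\operatorname{dist}(x_0,X_n)+\sum_{i=1}^N\operatorname{dist}(b^i,X_n)\Big)
$$

*with $C$ independent of $n$. Hence $\bar q_n\to\bar q$ for all data if $\mathcal E=X$. This holds in configuration* G1 *for all but countably many $\nu$.*

*Proof* The two variational inequalities and strong convexity give $\alpha\|\bar q-\bar q_n\|\le\|j'(\bar q)-j_n'(\bar q)\|$. By Duhamel's formula, $j'(\bar q)$ depends locally Lipschitz continuously on $(x_0,b^1,\dots,b^N)\in X^{N+1}$ for fixed $\bar q$. The last assertion is Theorem 2.2. □

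**Theorem 3.2** *Consider configuration* G2 *with $N=1$, $x_0=x_{0,n}=0$, $\gamma_{\rm f},\gamma_{\rm s}>0$, and $q_a<0<q_b$. For every actuator $h$ outside a proper closed subspace of $V_{\rm div}$, the following holds.*

*a) For every modal reduction with $(b_n)$ bounded in $X$, there are smooth desired states for which $\bar q_n$ does not converge to $\bar q$ in $L^2(I)$.*

*b) Without control constraints, the modal Galerkin controls converge in $L^2(I)$. Their limit differs from $\bar q$ for all square integrable desired states outside a proper closed subspace.*

*Proof* We exclude the closed subspace of those $h$ for which $\mathcal Fb=0$. Suppose that it were all of $V_{\rm div}$. The map $h\mapsto k$ is an isomorphism of $H_{\rm div}$, so by density $\mathcal F$ would vanish on $H_{\rm div}\times\{0\}$. Then (2.2) and (2.14) would give $\mathcal F(0,E^*k)=0$ for all $k$. Since $E$ is injective, $E^*$ has dense range, and we would get $\mathcal F=0$. Hence the subspace is proper.

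Let $\mathcal Fb\neq0$. Along a subsequence, $b_n\rightharpoonup b_\infty=(k_\infty,g_\infty)\in\mathcal E$. For the Galerkin method, the whole sequence converges. Let $G,G_n,G_\infty$ be the maps $q\mapsto(v|_{\Omega_{\rm f}},u)$ belonging to $b,b_n,b_\infty$. Their values lie in the $L^2$ space weighted as in (3.2).

*Convergence.* We have $(G_n^*y)(t)=(z(t),b_n)_X$, where the adjoint state $z$ does not depend on $n$ and satisfies $\|z(t)\|_X\le C\|y\|$. So $G_n^*\to G_\infty^*$ strongly, and the operators $G_n^*$ are uniformly bounded into $L^\infty(I)$.

For $q\in C_0^\infty(I)$, the states $x_n(t)$ converge weakly, and $Ax_n(t)$ is uniformly bounded. By (2.2), they are bounded in $V\times W$ and hence converge strongly in $L^2$. Dominated convergence and density give $G_n\to G_\infty$ strongly. Thus the unconstrained solution operators converge strongly:

$$
K_n=(\alpha+G_n^*G_n)^{-1}G_n^*\ \to\ K_\infty=(\alpha+G_\infty^*G_\infty)^{-1}G_\infty^* .
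$$

*The limit is wrong.* Let $K$ be the corresponding operator for $G$, and suppose $K=K_\infty$. Taking adjoints gives $\operatorname{ran}G=\operatorname{ran}G_\infty$. So $G1=G_\infty\tilde q$ for some $\tilde q\in L^2(I)$. The two states $x$ and $x_\infty$ then have the same fluid velocity and the same displacement. In $\Omega_{\rm s}$, they satisfy $\partial_tu=v$ and $\partial_tu_\infty=v_\infty+\tilde qg_\infty$. Consequently,

$$
x(t)-x_\infty(t)=\tilde q(t)\,(1_{\Omega_{\rm s}}g_\infty,0)\quad\text{for almost all }t .
$$

Since $\mathcal Fx_\infty(t)=0$, the functions $\mathcal Fx(t)$ lie in a fixed space of dimension at most one. But (2.14) gives

$$
\mathcal Fx(t)=\tau(1-e^{-t/\tau})\,\mathcal Fb .
$$

For two different $t>0$, these functions are linearly independent, because the scalar factors are analytic in $\tau$ and $\mathcal Fb\ne0$. Hence $K\ne K_\infty$, and b) holds with the subspace $\ker(K-K_\infty)$.

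For a), choose a smooth $y_{\rm d}=(v_{\rm d},u_{\rm d})$ outside this subspace. The identity $\alpha K_ny_{\rm d}=G_n^*(y_{\rm d}-G_nK_ny_{\rm d})$ gives $\|K_ny_{\rm d}\|_{L^\infty(I)}\le C\|y_{\rm d}\|$, and the same bound holds for $K$. After scaling $y_{\rm d}$ down, all constraints are inactive. Along the subsequence, $\bar q_n\to K_\infty y_{\rm d}\neq\bar q$. □

*Remark 3.1* Theorem 3.2 concerns reduction to invariant subspaces of the coupled system. It makes no statement about finite element spaces or other reduced bases.

### 3.2 Number of actuators

Let $\mathcal R$ be the closed span of all $e^{tA}b^i$ with $t\ge0$. This is the closed span of the states reached from $x_0=0$ by unconstrained controls in arbitrary times. We call (3.1) *approximately controllable* if $\mathcal R=X$. The following theorem combines Section 2 with arguments of Fattorini [12, 13].

**Theorem 3.3** *a) In configuration* G1 *and for all but countably many $\nu$, the system (3.1) is approximately controllable if and only if no eigenvector $(v,u)$ of $A$ satisfies $(v,h^i)=0$ for all $i$.*

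*b) In configuration* G2 *with $d=3$, the system is not approximately controllable for any $N$ and any $h^1,\dots,h^N$.*

*Proof* a) Take $\nu$ outside the countable set of Theorem 2.2, and let $\mathcal R'=\{x\mid[x,\mathcal R]=0\}$. Since $[(v,u),b^i]=-(v,h^i)$, symmetry shows that the eigenvectors in $\mathcal R'$ are exactly those named in the statement. This proves necessity.

The space $\mathcal R'$ is invariant under the semigroup. As the resolvent set is connected, it is also invariant under all Riesz projections $P_\tau$ with $\tau\notin\mathcal S$. If it contains no eigenvector, these finite-rank projections vanish on it. Their ranges contain all eigenmodes, so $[\mathcal R',\mathcal E]=0$. Since $\mathcal E=X$, we obtain $\mathcal R'=0$.

b) By (2.14), $\mathcal F\mathcal R$ lies in the closed subspace of all $F\in L^2(\Delta;\mathfrak h)$ with

$$
F(\tau)\in\operatorname{span}\{(\mathcal Fb^1)(\tau),\dots,(\mathcal Fb^N)(\tau)\}\quad\text{for almost all }\tau.
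$$

This subspace is proper because $\dim\mathfrak h=\infty$. Since $\mathcal F$ is onto, $\mathcal R\neq X$. □
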